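\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Kap}{Cap}

\begin{document}
\title{The exact minimax MSE for a normal mean on shrinking\\ neighborhoods of small radius in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a $d$-variate normal mean with identity covariance on thinned out gross error neighborhoods of radius $r\sqrt{d/n}$. On this scale, contamination and sampling error are comparable. We let first the sample size $n$ and then $d$ tend to infinity. For all $r$ below an absolute constant $r_0>0$, we show that the minimax mean squared error (MSE) among all estimators, multiplied by $n/d$, converges to $1+\rho(r)^2$. Here $\rho(r)$ is the value of a convex program over measures on the line, whose constraint is the high temperature condition of a spherical spin glass. The lower bound holds for every $r$. We do not compute $r_0$, but some restriction is needed: the formula fails for $r>2/(\pi-2)$.
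\end{abstract}

\section{Motivation/introduction}
\subsection{The median as starting point}
Ruckdeschel (2010a) evaluates the maximal MSE of the sample median on gross error neighborhoods which shrink at rate $n^{-1/2}$. By discarding the exponentially rare samples with too many outliers, he can use the unclipped quadratic loss. He also finds that contaminations close to the center already do the maximal harm, and Ruckdeschel (2010b) goes on to ask which dangerous contaminations are the least conspicuous. Behind both papers stands the aim of the theory in Rieder (1994): to know the smallest maximal MSE, including its constant, and a procedure which attains it.

That theory optimizes over asymptotically linear estimators (ALEs), which become poor as the dimension $d$ grows. At radius $r\sqrt{d/n}$, every ALE of a normal mean has asymptotic maximal MSE at least $(1+r^2d)\,d/n$. The Tukey median, in contrast, has squared error of order $(1+r^2)\,d/n$ in probability, and this order is optimal (Chen, Gao and Ren 2018). So the rate is known, and the question is the constant. We answer it for small $r$. The answer turns out to be governed by the inconspicuous contaminations.

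\subsection{Description of the main result and discussion}
Let $h_j$ be the orthonormal Hermite polynomials. Define $\rho(r)$ as the largest first moment $\int x\,d\nu$ of a measure $\nu\ge0$ on $\R$ with mass at most $r$ and
\begin{equation}\label{quiet}
\sum_{j\ge2}\Big(\int h_j\,d\nu\Big)^2q^j\;\le\;-q-\log(1-q)\qquad\text{for all }0<q<1 .
\end{equation}
Our main result is that, for $0<r\le r_0$, on the thinned out neighborhoods of radius $r\sqrt{d/n}$,
\begin{equation}\label{first}
\frac nd\;\inf_{S_n}\;\sup_{\theta,\,Q}\;\E_Q|S_n-\theta|^2\;\longrightarrow\;1+\rho(r)^2\qquad\text{as }n\to\infty\text{ and then }d\to\infty .
\end{equation}
The infimum is over all estimators.

The two terms have a simple meaning. The first is the variance of the sample mean. For the second, let the contamination be standard normal except along one random direction, where it is distributed like $\nu/r$. The linear part of this perturbation cannot be told from a shift of $\theta$. Condition \eqref{quiet} says that the nonlinear part does not give the direction away. Thus $\rho(r)$ is the largest bias which can be hidden in this way.

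Most of the work lies in the converse: for small $r$, no other contamination does more harm. An estimator has to remove conspicuous outliers without any loss in the constant, and then has to find the direction of the remaining bias as soon as \eqref{quiet} is violated.

The two-point bound for the bias is due to Huber (1964) and He and Simpson (1993). Minimax rates are by now known in great generality; see Chen, Gao and Ren (2018) and, near the breakdown point, Peng and Neykov (2026). Gupta, Hopkins and Price (2024) study constants for models with bounded covariance. We know of no earlier evaluation of the constant in \eqref{first} for any $r>0$.

Several ingredients come from elsewhere. Contaminations along a hidden direction were used by Diakonikolas, Kane and Stewart (2017) for computational lower bounds. Filtering of tails is due to Diakonikolas et al.\ (2016), and the correction of an estimate along few suspicious directions to Diakonikolas et al.\ (2018). Condition \eqref{quiet} comes from the formula of Crisanti and Sommers (1992), proved by Talagrand (2006) and Chen (2013). Its role as a statistical threshold is known from spiked tensor models (Lesieur et al.\ 2017; Jagannath, Lopatto and Miolane 2020).

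\subsection{Setup}
We observe
\[
X_i=(1-U_i)X_i^{\rm id}+U_iX_i^{\rm di},\qquad i=1,\dots,n .
\]
The $X_i^{\rm id}$ are i.i.d.\ ${\cal N}(\theta,I_d)$, the $U_i$ are i.i.d.\ ${\rm Bin}(1,\ve)$ with $\ve=r\sqrt{d/n}$, and $(X_i^{\rm di})_{i\le n}$ has an arbitrary joint law. The three families are independent. Following Ruckdeschel (2010a), we thin out the neighborhood: $\tilde{\cal Q}_{n,d}(\theta,r)$ is the set of laws of $(X_i)_{i\le n}$ given $\sum U_i\le n/4$. Put
\[
R_{n,d}(r)=\frac nd\,\inf_{S_n}\ \sup_{\theta\in\R^d}\ \sup_{Q\in\tilde{\cal Q}_{n,d}(\theta,r)}\E_Q|S_n-\theta|^2 .
\]
Let $\underline R_d(r)$ and $\overline R_d(r)$ be the lower and upper limits as $n\to\infty$. For fixed $d$, this is the usual shrinking neighborhood setup with radius $r\sqrt d/\sqrt n$.

We write $\gamma$ for the standard normal law on $\R$ or $\R^d$, and $\nu(\phi)=\int\phi\,d\nu$. The unit sphere of $\R^d$ is $S$, its uniform probability is $dv$, and $x_v=v\cdot x$. The $j$th Wiener chaos in $L_2(\gamma)$ is ${\cal H}_j$. Recall that $\gamma\big(h_i(x_v)h_j(x_w)\big)=\I_{i=j}\,(v\cdot w)^j$ for $v,w\in S$.

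\subsection{Organization of the paper}
Section~\ref{sec:shift} reduces the problem to a Gaussian shift model. Section~\ref{sec:main} contains Theorem~\ref{main} and its ramifications, and Section~\ref{sec:ill} compares it with the known risks. All proofs are in Appendix~\ref{sec:proofs}.

\section{Passage to a Gaussian shift model}\label{sec:shift}
Let $\vt\in\R^d$, and let $\nu\ll\gamma$ be a measure on $\R^d$ with mass at most $r$. The \emph{shift model} consists of the observations
\begin{equation}\label{shift}
Y_t(\phi)=t\,\{\vt\cdot\gamma(x\phi)+\nu(\phi)\}+d^{-1/2}\,W_t(\phi),\qquad 0\le t\le1 ,
\end{equation}
for bounded Borel functions $\phi$. Here $W$ is centered Gaussian with covariance $\min(s,t)\,\gamma(\phi\phi')$. A time interval plays the role of a subsample. If $\nu$ has a density in $L_2(\gamma)$, then \eqref{shift} extends to all $\phi\in L_2(\gamma)$.

A \emph{finite rule} is a possibly randomized estimator $\hat\vt$ which uses \eqref{shift} only for $\phi$ in a fixed finite dimensional space of bounded functions. Its risk is $\E|\hat\vt-\vt|^2$.

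\begin{Prop}\label{transfer}
Fix $d$ and $r$.

{\rm(a)} If a finite rule has risk at most $R$ for all $\vt$ and $\nu$, then $\overline R_d(r)\le R$.

{\rm(b)} $\underline R_d(r)$ is at least the Bayes risk in the shift model of any prior under which $\nu=rg\gamma$, with $g$ a probability density in $L_2(\gamma)$.
\end{Prop}

\section{The minimax MSE in growing dimension}\label{sec:main}
\begin{Def}
Let $\ell(q)=-q-\log(1-q)=\sum_{j\ge2}q^j/j$. For a Hermite series $f=\sum_jf_jh_j$ put
\[
\xi_f(q)=\sum_{j\ge2}f_j^2q^j,\qquad \|f\|_*=\sup_{0<q<1}\big(\xi_f(q)/\ell(q)\big)^{1/2}.
\]
For a measure $\nu$ on $\R$ with finite moments we use the same notation, with $f_j=\nu(h_j)$. Then
\[
\rho(r)=\sup\{\nu(x):\ \nu\ge0,\ \nu(\R)\le r,\ \|\nu\|_*\le1\}.
\]
\end{Def}
Note that $\|\cdot\|_*$ is a seminorm, and that $\|f\|_*\le\sqrt2\,\|f\|_{L_2(\gamma)}$ because $\ell(q)\ge q^2/2$.

\subsection{Main theorem}
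\begin{Thm}\label{main}
{\rm(a)} For every $r>0$, $\ \liminf_{d\to\infty}\underline R_d(r)\ge1+\rho(r)^2$.

{\rm(b)} There is an absolute constant $r_0>0$ such that, for $0<r\le r_0$,
\[
\lim_{d\to\infty}\underline R_d(r)=\lim_{d\to\infty}\overline R_d(r)=1+\rho(r)^2 .
\]
\end{Thm}

\begin{Rem}
(a) The lower bound uses only i.i.d.\ contaminations. The upper bound allows arbitrary dependence among the $X^{\rm di}_i$.

(b) The estimator has three stages. A filter discards tail regions with too much mass, and the mean of the rest is computed. Next, local free energies of Hermite statistics produce a list of directions. Finally, the mean is checked along these directions against sign statistics, that is, linearized sample medians, and is corrected if necessary. We make no claim about computational cost.

(c) For fixed $r\le r_0$, it follows that $R_{n,d}(r)\to1+\rho(r)^2$ whenever $d\to\infty$ and $n$ grows sufficiently fast with $d$. We do not quantify this growth. Our proof gives a very small $r_0$, which we have not computed.
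\end{Rem}

\subsection{Ramifications}
\begin{Prop}\label{rho}
The function $\rho$ is concave, nondecreasing and continuous on $[0,\infty)$, and the supremum in its definition is attained. Moreover $\rho(r)^2\le r^2+r$, and
\[
\rho(r)\sim r\,c_r\quad\text{as }r\to0,\qquad\text{where }c_r=2\sqrt{\log(1/r)} .
\]
\end{Prop}

For large $r$, the classical two-point contaminations are more harmful than a hidden direction.

\begin{Prop}\label{two}
For all $d$ and $r$, $\ \underline R_d(r)\ge1+\frac\pi2r^2$. In particular, the conclusion of Theorem~\ref{main}(b) is false for $r>2/(\pi-2)$.
\end{Prop}

The exact constant for $r>r_0$ remains open.

\section{Illustration of the results}\label{sec:ill}
The table lists asymptotic values of $(n/d)\times$ maximal MSE.
\begin{center}
\begin{tabular}{l|l}
coordinatewise sample median, $d$ fixed & $\frac\pi2(1+r^2d)$\\
best ALE, $d$ fixed & at least $1+r^2d$\\
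two-point lower bound, all estimators & $1+\frac\pi2r^2$\\
minimax value, $r\le r_0$, $d\to\infty$ & $1+\rho(r)^2$
\end{tabular}
\end{center}
The first line is the leading term of Ruckdeschel (2010a), applied to each coordinate. The second follows from Rieder's risk formula $\gamma(|\psi|^2)+r^2d\,\sup|\psi|^2$, since an influence curve $\psi$ satisfies $\gamma(\psi\cdot x)=d$.

By Proposition~\ref{rho}, the last line equals $1+(4+o(1))\,r^2\log(1/r)$ as $r\to0$. The price of contamination thus exceeds the two-point price by an unbounded factor. In particular, although the minimax rate is $d/n+\ve^2$, no estimator satisfies a bound $d/n+C\ve^2$ with an absolute constant $C$.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{transfer}}
The thinning changes each law by $o(1)$ in total variation, uniformly.

(b) Put $\delta=\sqrt{d/n}$. The law $(1-\ve){\cal N}(\delta\vt,I_d)+\ve g\gamma$ has $\gamma$-density $1+\delta\{\vt\cdot x+r(g-1)\}+o(\delta)$ in $L_2(\gamma)$. So the product experiments are locally asymptotically normal, with the shift model as limit. The claim is the H\'ajek--Le Cam bound: for a loss with compact level sets, the lower limit of the minimax risks is at least any Bayes risk of the limit experiment (Le Cam 1986; van der Vaart 1991).

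(a) Fix a small $\eta>0$. Replace $X_i$ by $(X_i+\sqrt\eta\,Z_i)/\sqrt{1+\eta}$ with independent standard normal $Z_i$, and condition on the original $X_i^{\rm di}$. At the cost of a factor $1+\eta$ in the risk, we may thus assume that the $X_i^{\rm di}$ are independent with absolutely continuous laws $H_i$.

Let $\phi_1,\dots,\phi_J$ be an $L_2(\gamma)$-basis of the space used by the rule. The paths \eqref{shift} can be generated from $y=(Y_1(\phi_j))_j$ and independent Brownian bridges. Given $M$, project the rule onto $\{|\vt|\le M\}$ and average out the randomization. For $|\vt|\le M$, the densities of $y$ have a common integrable majorant. By $L_1$-approximation, there is therefore a bounded continuous $T(y)$ with risk at most $R+\eta$ for all $|\vt|\le M$ and all $\nu$.

Let $\tilde\theta$ be the coordinatewise median of the first $\lceil\eta n\rceil$ observations, and let $n_1$ observations remain. Put $\delta=\sqrt{d/n_1}$ and $\vt=(\theta-\tilde\theta)/\delta$. Then $\vt$ is uniformly tight. With one more standard normal $Z_0$, and summing over the remaining observations, let
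\[
y_{n,j}=\frac1\delta\Big\{\frac1{n_1}\sum_i\phi_j(X_i-\tilde\theta)-(1-\ve)\gamma(\phi_j)\Big\}+\frac{\gamma(\phi_j)Z_0}{\sqrt d}.
\]
Work without thinning and condition on $\tilde\theta$. By Lindeberg's theorem, the law of $y_n$ approaches that of $y$, uniformly in $|\vt|\le M$ and in the $H_i$. Here $\nu$ is $\ve/\delta\le r$ times the average of the translated $H_i$.

Let ${\rm Med}$ be the coordinatewise median of the whole sample, and $D=|{\rm Med}-\theta|/\delta$. With $K=\sum U_i\le n/4$, each coordinate of ${\rm Med}$ lies between the ideal order statistics of ranks $\lceil n/2\rceil\pm K$. Since $K$ is independent of these and $\E K^4=O(n^2)$, we get $\E D^4\le C'$ on the thinned neighborhoods, with $C'$ independent of $n$.

Let $S_n$ be the projection of $\tilde\theta+\delta T(y_n)$ onto the ball of radius $M'\delta$ around ${\rm Med}$. If $D\le M'$, the projection does not increase the error and leaves it below $2M'\delta$. Otherwise the error is at most $2D\delta$. Hence
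\[
\delta^{-2}\,\E|S_n-\theta|^2\le R+\eta+4M'^2\,P(|\vt|>M)+4C'/M'^2+o(1).
\]
Choose $M'$ large, then $M$ large, and finally let $\eta\to0$. Averaging out the auxiliary normal variables does not increase the risk.\qed

\subsection{Proof of Proposition~\ref{rho}}
The constraint $\|\nu\|_*\le1$ is convex, so $\rho$ is concave, and it is clearly nondecreasing. Letting $q\to0$ in \eqref{quiet} gives $\nu(x^2)\le r+1$. Hence $\rho(r)^2\le r(r+1)$, which also gives continuity at $0$.

Let $\rho_k\ge\rho$ be defined like $\rho$, but with the sum in \eqref{quiet} restricted to $j\le k$. We claim that
\begin{equation}\label{rhok}
\rho_k\to\rho\quad\text{uniformly on compact sets.}
\end{equation}
Indeed, let $\nu_k$ be admissible for $\rho_k(s_k)$, where $s_k\to s$. Each fixed moment of $\nu_k$ is bounded for large $k$. So a subsequence converges weakly, together with all moments, and the limit is admissible for $\rho(s)$. This proves \eqref{rhok}, and the same argument shows that the supremum is attained.

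Next we smooth an admissible $\nu$. For $0<s<1$, let $\nu^s$ be the image of $\nu\otimes\gamma$ under $(x,z)\mapsto sx+\sqrt{1-s^2}\,z$. Then $\nu^s(h_j)=s^j\nu(h_j)$, so $g^s=\sum_js^j\nu(h_j)h_j$ lies in $L_2(\gamma)$. The measures $\nu^s$ and $g^s\gamma$ have the same moments, and these grow slowly enough for both Fourier transforms to be entire. Thus
\begin{equation}\label{smooth}
\nu^s=g^s\gamma,\qquad \gamma\big((g^s)^2\big)\le r^2+r(r+1)+\ell(s^2),\qquad \|\nu^s\|_*\le s^2 .
\end{equation}
By the inequalities of Jensen and Cauchy--Schwarz, for $r<1$,
\[
\nu(x)\le\frac{rc_r}s+\frac1s\,\nu^s\big((x-c_r)_+\big)\le\frac{rc_r}s+C_se^{-c_r^2/4}=\frac{rc_r}s+C_s\,r .
\]
As $s$ is arbitrary, $\limsup_{r\to0}\rho(r)/(rc_r)\le1$.

Conversely, choose $L$ with $\gamma(x>L)=2r^2$, so that $L\sim c_r$. The measure $r\gamma(\,\cdot\mid x>L)$ has a density of squared $L_2(\gamma)$-norm $1/2$. So it is admissible, and $\rho(r)\ge rL$.\qed

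\medskip
In particular $\rho(2r)\ge\frac32\rho(r)$ for small $r$. Concavity then gives
\begin{equation}\label{margin}
\rho(r-m)\le\rho(r)\Big(1-\frac m{2r}\Big),\qquad 0\le m\le r .
\end{equation}

\subsection{Auxiliary results on the spiked model}
Let $f=\sum_{j\ge2}f_jh_j\in L_2(\gamma)$, and write $W=W_1$. Let $P_f$ be the law of
\[
Y(\phi)=\gamma\big(\phi\,f(x_u)\big)+d^{-1/2}W(\phi),\qquad\phi\in\textstyle\bigoplus_{j\ge2}{\cal H}_j ,
\]
where $u$ is uniform on $S$. The field $G(v)=\sqrt d\,W(f(x_v))$ has covariance $d\,\xi_f(v\cdot v')$. For $T\subset S$ put
\begin{equation}\label{F}
F(T)=\frac1d\,\E\log\int_Te^{G(v)+d\,\xi_f(u\cdot v)}\,dv-\frac{\xi_f(1)}2 ,
\end{equation}
with $u$ held fixed. Then $D_d(f):=d^{-1}{\rm KL}(P_f\,\|\,P_0)=F(S)$.

We use Gaussian concentration in the following form. For bounded deterministic $\sigma$, the variable $\log\int_Te^{G+d\sigma}dv$ deviates from its mean by more than $\kappa d$ with probability at most $2\exp(-\kappa^2d/(2\xi_f(1)))$.

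\begin{Lem}\label{spike}
As $d\to\infty$:

{\rm(a)} if $\|f\|_*\le1$, then $D_d(f)\to0$;

{\rm(b)} if $f$ is a polynomial and $\|f\|_*>1$, then $\liminf D_d(f)>0$;

{\rm(c)} if $\|f\|_*<1$, then $\E\,|\E[u\mid Y]|^2\to0$.
\end{Lem}
\begin{proof}
Let first $f$ be a polynomial. The Crisanti--Sommers formula (Talagrand 2006; Chen 2013; see also Chen and Sen 2017, (6)--(7)) states that
\[
\lim_d\frac1d\,\E\log\int_Se^{G}dv=\inf_z\ \frac12\Big\{\int_0^1\xi_f'(q)z(q)\,dq+\int_0^{\hat q}\frac{dq}{\int_q^1z}+\log(1-\hat q)\Big\}.
\]
The infimum is over distribution functions $z$ on $[0,1]$ with $z(\hat q)=1$ for some $\hat q<1$. The functional is convex and equals $\xi_f(1)/2$ at $z\equiv1$. Its derivative there in the direction of another $z$ is $\frac12\int(\ell-\xi_f)\,dz$. So the limit is $\xi_f(1)/2$ if $\|f\|_*\le1$, and is smaller otherwise. With $\Lambda=\log dP_f/dP_0$, this means that $\E_0\Lambda/d$ tends to $0$ in the first case and to a negative number in the second.

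Along any subsequence, $\E_0\Lambda=o(d)$ if and only if $\E_f\Lambda=o(d)$. To see this, suppose that one of the two holds. For each $\kappa>0$, the event $\{|\Lambda|\le\kappa d\}$ then has probability tending to $1$ under that law, and hence probability at least $e^{-\kappa d}/2$ under the other. Concentration under the other law forces its mean to be $o(d)$ as well. (This is a standard planting argument; cf.\ Achlioptas and Coja-Oghlan 2008.)

This proves (b), and (a) for polynomials. For general $f$, the chain rule and convexity of the divergence show that the terms of degree above $k$ add at most $\frac12\sum_{j>k}f_j^2$ to $D_d$. So (a) follows.

For (c), let us also observe $\sqrt t\,h_2(x_u)$ in independent noise of the same size. This amounts to replacing $f_2^2$ by $f_2^2+t$, so (a) still applies at $t_0=(1-\|f\|_*^2)/2$. By the I-MMSE identity (Guo, Shamai and Verd\'u 2005), the derivative of $D_d$ in $t$ is $\frac12\E(u\cdot u')^2$, where $u'$ is a posterior sample, and this derivative is nondecreasing in $t$. Hence $\E(u\cdot u')^2\to0$ at $t=0$. Finally, $\E\,|\E[u\mid Y]|^2=\E\,(u\cdot u')$.
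\end{proof}

\subsection{Proofs of Theorem~\ref{main}(a) and Proposition~\ref{two}}
Take a measure attaining $\rho(r)$ and smooth it as in \eqref{smooth}. Adding a multiple of $\gamma$, we obtain a probability density $g\in L_2(\gamma)$ on $\R$ with
\[
rg(x)=r+s\rho(r)\,x+f(x),\qquad f_0=f_1=0,\qquad\|f\|_*\le s^2<1 .
\]
Let $u$ be uniform on $S$, and let $\zeta\sim{\cal N}(0,M^2I_d/d)$ be independent of $u$. Consider the prior
\[
\nu=rg(x_u)\gamma,\qquad\vt=\zeta-s\rho(r)\,u .
\]
The endpoint $Y_1$ is sufficient. On ${\cal H}_1$ it is $\zeta$ plus noise, and on the higher chaoses it is the spiked model for $u$. These two parts are independent. So the Bayes risk is
\[
\frac{M^2}{M^2+1}+s^2\rho(r)^2\big(1-\E\,|\E[u\mid Y]|^2\big).
\]
Apply Proposition~\ref{transfer}(b) and Lemma~\ref{spike}(c), and let $M\to\infty$ and $s\to1$. This proves Theorem~\ref{main}(a).

For Proposition~\ref{two}, draw a fair sign and use $\nu=r\sqrt{\pi/2}\,(|x_1|\pm x_1)\gamma$ and $\vt=\zeta\mp r\sqrt{\pi/2}\,e_1$. The law of $Y$ does not depend on the sign, so the Bayes risk is $M^2/(M^2+1)+\frac\pi2r^2$. The last claim follows from $\rho(r)^2\le r^2+r$.\qed

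\subsection{Outline of the proof of Theorem~\ref{main}(b)}
We construct a finite rule in the shift model. Fix the absolute constants
\[
\alpha=1/800,\qquad\eta_0=\alpha^2/100 .
\]
Choose an absolute $D\ge1$ and a symmetric $\eta_0$-net ${\cal N}$ of $S$ with $|{\cal N}|\le e^{Dd}/2$. Its convex hull contains the ball of radius $1-\eta_0$. Let ${\cal N}_d$ be a finite $(1/d)$-net of $S$.

The radius $r$ is fixed, and is assumed to lie below finitely many absolute constants; this defines $r_0$. We write $\rho=\rho(r)$. Next fix $\eta\in(0,1/10)$, an integer $i_0$ with $2^{-i_0}\le\eta$ and, by \eqref{rhok}, a degree $k\ge2$ with $\rho_k\le\rho(\cdot)+\eta$ on $[0,r]$. Then we let $d\to\infty$. Constants $C$ are absolute, and terms $o(1)$ are uniform in $\vt$ and $\nu$.

Let ${\cal H}={\cal H}_2\oplus\dots\oplus{\cal H}_k$. The \emph{profile} along $v\in S$ of a linear functional $\mu$ on ${\cal H}$ is the polynomial
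\[
\mu_v=\sum_{j=2}^k\mu\big(h_j(x_v)\big)\,h_j .
\]
We call $\mu$ \emph{regular} if
\begin{equation}\label{reg}
\sup_{v\in S}\xi_{\mu_v}(1/7)\le r\qquad\text{and}\qquad|\mu(\phi)|\le3d^{1/8}\|\phi\|_{L_2(\gamma)}\quad(\phi\in{\cal H}_j,\ 2\le j\le k).
\end{equation}

The filter of Subsection~\ref{sec:filter} makes the contamination regular. It uses up part of the data, but only in proportion to the contaminating mass $m$ which it removes. By \eqref{margin}, the removal more than pays for this. Let $a$ be the first moment of the remaining contamination. Depending on the profile along $a$, there are three cases.
\begin{center}
\begin{tabular}{c||c|c}
&$|a|\le0.9\rho$&$|a|>0.9\rho$\\\hline\hline
profile below the threshold&\multicolumn{2}{c}{(I)}\\\hline
profile above the threshold&(II)&(III)
\end{tabular}
\end{center}
In (I) and (II) the filtered mean is good enough. In (III), Subsection~\ref{sec:list} finds a direction correlated with $a$, and the correction along it reduces the risk by a fixed multiple of $\rho^2$.

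\subsection{The filter}\label{sec:filter}
Put $\delta_0=1/(256(D+2))$. For the \emph{levels} $i=0,\dots,d$ let
\[
\lambda_i=r2^{-i},\qquad t_i=\frac{2^{-i}}{32},\qquad\pi_i=\delta_0r^216^{-i},\qquad L_i^2=2\log\frac1{\pi_i}=c_r^2+2\log\frac1{\delta_0}+8i\log2 .
\]
Let ${\cal B}_i$ consist of the sets $\{|x_v|>L_i\}$, $v\in{\cal N}$. At the level $i_1=\lceil(k+1)\log_2d\rceil$ we also include the sets $\{|\phi|>d^{1/8}\}$, where $\phi$ runs through $\frac12$-nets of the unit spheres of ${\cal H}_2,\dots,{\cal H}_k$. These nets have at most $5^{d^k}$ points each. By hypercontractivity, each moment of such a $\phi$ is bounded independently of $d$. So for large $d$, all $B\in{\cal B}_i$ are symmetric about the origin, and
\[
\gamma(B)\le\pi_i,\qquad\log|{\cal B}_i|\le Dd\,2^i .
\]

Start with $A=A_0=\{|x|>2\sqrt d\}$, and run through the levels $i=d,d-1,\dots,0$. A \emph{step} at level $i$ takes the next unused time interval $[t,t+t_i]$ and computes
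\[
t_i^{-1}(Y_{t+t_i}-Y_t)(\I_{B\setminus A}),\qquad B\in{\cal B}_i .
\]
By symmetry, this statistic has mean $\nu(B\setminus A)$. If it is at least $\lambda_i$ for some $B$, we add the first such $B$ to $A$, call the step a \emph{hit}, and repeat at the same level. Otherwise the step is a \emph{miss}, and we go to the next level. We abort if the sum of the $\lambda_i$ over all hits exceeds $2r$.

Thus there are at most $2^{i+2}$ steps at level $i$, and the filter ends by time $5/32$. It evaluates $W$ only on even functions. The \emph{checkpoints} are the end of level $i_0+1$ and the ends of all later steps. They are stopping times, and there are at most $2^{i_0+3}+1$ of them.

For a set $A$ produced in this way, define
\begin{gather*}
\nu'=\I_{A^c}\nu,\qquad m=\nu(A\setminus A_0),\qquad\Sigma=\gamma(xx^{\top}\I_{A^c}),\qquad a=\nu'(x),\qquad b=\Sigma^{-1}a,\\
\chi(x)=(b\cdot x)\I_A(x),\qquad\mu(\phi)=\nu'(\phi)+\gamma(\chi\phi)\quad(\phi\in{\cal H}).
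\end{gather*}

\begin{Lem}\label{filter}
For large $d$, always $\|I-\Sigma\|\le1/2$ and $|b|\le4r\sqrt d$. On an event $\Omega$ of probability at least $1-Ce^{-2d}$, determined by the even part of $W$, the final set $A$ satisfies:

{\rm(a)} $d^{-1}\tr\Sigma^{-1}\le1+m^2+o(1)$ and $|b-a|\le(2m+o(1))|a|$;

{\rm(b)} $|b|^2\le(1+\alpha^2/20)\rho^2$;

{\rm(c)} $\|\chi\|_{L_2(\gamma)}\le m+o(1)$, and $\mu$ is regular;

{\rm(d)} $A$ is reached at a checkpoint $t^*\le m/(8r)+\eta$.
\end{Lem}
\begin{proof}
Let $\Omega$ be the event that every statistic computed at a level $i$ is within $\lambda_i/2$ of its mean. Its conditional variance is at most $\pi_i/(t_id)$. So a given step violates this with probability at most
\[
2|{\cal B}_i|\exp\Big(-\frac{\lambda_i^2t_id}{8\pi_i}\Big)=2|{\cal B}_i|\,e^{-(D+2)d2^i}\le2e^{-2d2^i}.
\]
Summing over the steps gives the bound on $P(\Omega^c)$.

Let $\Gamma$ be the sum of the $\lambda_i$ over all hits. Always $\Gamma\le3r$. On $\Omega$, each hit removes $\nu$-mass at least $\lambda_i/2$. Hence $\Gamma\le2m$ and the filter does not abort. Each level then ends with a miss, and $A$ only grows afterwards, so
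\begin{equation}\label{tails}
\nu'(B)\le2\lambda_i\qquad\text{for all }B\in{\cal B}_i\text{ and all }i .
\end{equation}

(a) For $B\in{\cal B}_i$ and $v\in S$ we have $\gamma(x_v^2\I_B)\le\sqrt{3\pi_i}=\sqrt{3\delta_0}\,\lambda_i^2/r$ and $\gamma(B)\le\delta_0\lambda_i^2$. The set $A_0$ contributes $o(1)$. Since $|x|^2\le4d$ outside $A_0$ and $\delta_0\le1/48$,
\begin{equation}\label{Sigma}
\|I-\Sigma\|\le\frac{\Gamma^2}{4r}+o(1),\qquad\frac1d\tr(I-\Sigma)\le\frac{\Gamma^2}{12}+o(1).
\end{equation}
This gives the two bounds which always hold. On $\Omega$ it gives (a), because $\Sigma^{-1}-I\preceq2(I-\Sigma)$.

(b) For $v\in{\cal N}$, sum \eqref{tails} over the levels, noting that $L_d>2\sqrt d$. This yields
\[
\nu'(|x_v|)\le r(c_r+C),\qquad\nu'\big(e^{x_v^2/10}\big)\le Cre^{c_r^2/10}=Cr^{3/5}.
\]
By convexity in $v$, we obtain $|a|\le r(c_r+C)/(1-\eta_0)$, and $\nu'(e^{x_v^2/16})\le Cr^{3/5}$ for all $v\in S$. Now (b) follows for small $r$ from (a) and $\rho\sim rc_r$.

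(c) By \eqref{Sigma}, $\gamma(\chi^2)\le|b|^2(m^2/r+o(1))$, and $|b|^2\le r$ for small $r$. This is the first claim. Mehler's formula reads
\[
\sum_{j\ge0}q^jh_j(y)^2=(1-q^2)^{-1/2}e^{qy^2/(1+q)} .
\]
With $q=1/7$ and Minkowski's inequality it gives
\[
\xi_{\mu_v}(1/7)^{1/2}\le C\,\nu'\big(e^{x_v^2/16}\big)+\|\chi\|_{L_2(\gamma)}\le Cr^{3/5}+2r\le\sqrt r .
\]
The $d$-fold product of Mehler's formula with $q=1/d$ shows that a unit vector $\phi\in{\cal H}_j$ satisfies $|\phi|\le Cd^{j/2}$ outside $A_0$. For $\phi$ in our nets, \eqref{tails} at level $i_1$ therefore gives
\[
|\nu'(\phi)|\le rd^{1/8}+2\lambda_{i_1}Cd^{k/2}\le d^{1/8}.
\]
Passing from the net to the sphere costs a factor $2$, and $\chi$ adds at most $1$. This proves \eqref{reg}.

(d) The hits take total time $\Gamma/(32r)\le m/(16r)$. Suppose that the last hit occurs at a level $i\le i_0$, and let $t^*$ be its end. The earlier misses take time at most $\sum_{i'>i}t_{i'}\le t_i\le m/(16r)$. If there is no such hit, let $t^*$ be the first checkpoint. The misses before it take time at most $t_{i_0}\le\eta$.
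\end{proof}

\subsection{Finding the direction of the bias}\label{sec:list}
\begin{Lem}\label{list}
Suppose that we observe $\tilde Y(\phi)=\mu(\phi)+d^{-1/2}\tilde W(\phi)$ for $\phi\in{\cal H}$, where $\tilde W$ is centered Gaussian with covariance $\gamma(\phi\phi')$. There is a list ${\cal L}(\tilde Y)\subset{\cal N}_d$, always of size $O(e^{d^{3/4}})$, such that
\[
P\big(w\cdot u>\alpha\ \text{ for some }w\in{\cal L}\big)\to1 ,
\]
uniformly over regular $\mu$ and over $u\in{\cal N}_d$ with $\|\mu_u\|_*\ge1+\eta$.
\end{Lem}
\begin{proof}
Let $\Kap(w)=\{v\in S:|v-w|\le1/14\}=\{v\in S:v\cdot w\ge s_1\}$, where $s_1=391/392$. For a subspace $V$, the moments of $d\,|P_Vv|^2$ under $dv$ are at most those of the chi-square law with $\dim V$ degrees of freedom. Hence
\begin{equation}\label{chi}
\int_Se^{d|P_Vv|^2/4}\,dv\le2^{\dim V/2}.
\end{equation}

\emph{Step 1: test polynomials.} Let ${\cal P}$ be the compact set of all $p=\sum_{j=2}^kp_jh_j$ with $\|p\|_*=1+\eta$ and $\xi_p(1/7)\le r$. Such a $p$ has $\xi_p(0.999)\le4\ell(0.999)\le24$. Splitting the sum at degree $J$,
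\[
\xi_p(s_1)\le7^Jr+24\,(s_1/0.999)^J .
\]
For a suitable absolute $J$ and small $r$, this is at most $s_1^2/4$. Hence $|\xi_p(s)|\le s^2/4$ for $|s|\le s_1$.

Consider \eqref{F} for $f=p$. By Lemma~\ref{spike}(b), there is $\Delta_p>0$ with $F(S)\ge5\Delta_p$ for large $d$. We may assume $\Delta_p\le\xi_p(s_1)$. Split $S$ into $\Kap(u)$, $\Kap(-u)$ and the remaining zone. By concentration, $F(S)$ is within $o(1)$ of the largest of the three values of $F$.

For the zone, Jensen's inequality and \eqref{chi} give $F\le o(1)$. Moreover $F(\Kap(-u))\le F(\Kap(u))$, since $G(-\,\cdot)$ has the law of $G$ and $\xi_p(-s)\le\xi_p(s)$ for $s\ge0$. Therefore
\begin{equation}\label{cap}
F(\Kap(u))\ge4\Delta_p\qquad\text{for large }d .
\end{equation}
By compactness there is a finite ${\cal P}_0\subset{\cal P}$, not depending on $d$, with the following property. For each $p'\in{\cal P}$, some $p\in{\cal P}_0$ satisfies
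\begin{equation}\label{cover}
\sum_jp_jp_j's^j\ge\xi_p(s)-\Delta_p\ge0\qquad(s_1\le s\le1).
\end{equation}

\emph{Step 2: the list.} For $p\in{\cal P}_0$ let
\[
{\cal R}_p=\Big\{w\in{\cal N}_d:\ \frac1d\log\int_{\Kap(w)}e^{d\,\tilde Y(p(x_v))}\,dv\ge\frac{\xi_p(1)}2+\Delta_p\Big\}.
\]
Select greedily a maximal subset of ${\cal R}_p$ whose pairwise inner products are at most $\alpha$. Discard it if it has more than $e^{d^{3/4}}$ elements. Let ${\cal L}$ be the union of the remaining subsets. By maximality, it suffices to find a $p$ such that, with probability tending to $1$, we have $u\in{\cal R}_p$ and the subset is not discarded.

\emph{Step 3: the signal depends on few directions.} Identify ${\cal H}_j$ isometrically with the symmetric $j$-tensors, so that $h_j(x_v)$ corresponds to $v^{\otimes j}$. Then $\mu(h_j(x_v))=\langle M_j,v^{\otimes j}\rangle$ for a symmetric tensor $M_j$ of Frobenius norm at most $3d^{1/8}$. As a $d\times d^{j-1}$ matrix, $M_j$ has at most $9\sqrt d$ singular values above $d^{-1/8}$.

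Let $V$ be spanned by $u$ and the corresponding left singular vectors, for $2\le j\le k$. Then $\dim V=O(\sqrt d)$. For $p\in{\cal P}_0$ and $|y|\le1$ put
\[
\sigma(y)=\sum_jp_j\langle M_j,y^{\otimes j}\rangle ,
\]
so that $d\,\tilde Y(p(x_v))=G(v)+d\,\sigma(v)$. Projecting one tensor slot at a time gives
\begin{equation}\label{lowrank}
\sup_{v\in S}|\sigma(v)-\sigma(P_Vv)|=o(1).
\end{equation}
By the first condition in \eqref{reg} and polarization, $\sigma$ is Lipschitz on the unit ball, with a constant not depending on $d$. The same condition and Cauchy--Schwarz give
\begin{equation}\label{small}
|\sigma(y)|\le49\,r\,|y|^2\le|y|^2/4\qquad\text{for }|y|\le1/7 .
\end{equation}

\emph{Step 4: nothing is discarded.} Let $T=\{v\in S:|P_Vv|\le1/7\}$. By \eqref{lowrank}, \eqref{small} and \eqref{chi},
\[
\E\int_Te^{G+d\sigma}\,dv\le e^{d\,\xi_p(1)/2+o(d)}.
\]
By Markov's inequality, with probability tending to $1$ no $w\in{\cal R}_p$ has $\Kap(w)\subset T$. In that case all $w\in{\cal R}_p$ satisfy $|P_Vw|>1/14$.

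Partition the unit ball of $V$ into $C^{\dim V}$ cells of diameter at most $1/14$. If $w,w'\in{\cal R}_p$ project into the same cell, then $P_Vw\cdot P_Vw'\ge1/392$. If also $w\cdot w'\le\alpha$, their components orthogonal to $V$ have inner product at most $-\alpha$. At most $1+1/\alpha$ vectors of norm at most $1$ can be pairwise related in this way. So the selected subset has $e^{O(\sqrt d)}$ elements, and it is kept.

\emph{Step 5: $u$ is found.} Write $\mu_u=\kappa p'$ with $\kappa\ge1$ and $p'\in{\cal P}$, and choose $p\in{\cal P}_0$ according to \eqref{cover}. Let $\bar\sigma$ be the average of $\sigma\circ O$ over the orthogonal maps $O$ which fix $u$. The law of $G$ and the set $\Kap(u)$ are invariant under these maps, and $\log\int e^{G+d\sigma}dv$ is convex in $\sigma$. Hence
\[
\E\log\int_{\Kap(u)}e^{G+d\sigma}\,dv\ \ge\ \E\log\int_{\Kap(u)}e^{G+d\bar\sigma}\,dv .
\]
For $s=v\cdot u$ and a Haar distributed $O$, we have $\E\,|P_VOv-su|^2\le\dim V/(d-1)\to0$. By \eqref{lowrank} and the Lipschitz bound, uniformly on $\Kap(u)$,
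\[
\bar\sigma(v)=\sigma(su)+o(1)=\kappa\sum_jp_jp'_js^j+o(1)\ge\xi_p(s)-\Delta_p-o(1).
\]
Together with \eqref{cap}, the statistic in the definition of ${\cal R}_p$, at $w=u$, has mean at least $\xi_p(1)/2+3\Delta_p-o(1)$. By concentration, $u\in{\cal R}_p$ with probability tending to $1$.
\end{proof}

\subsection{The estimator and its risk}
\emph{The filtered mean.} With the final set $A$ of the filter, let
\[
\hat\vt_0=\Sigma^{-1}Y_1(x\I_{A^c})=\vt+b+N,\qquad N=d^{-1/2}\,\Sigma^{-1}W_1(x\I_{A^c}).
\]
The function $x\I_{A^c}$ is odd, and the odd and even parts of $W$ are independent. Given the even part, $N$ is therefore ${\cal N}(0,\Sigma^{-1}/d)$. Thus
\begin{equation}\label{base}
\E|\hat\vt_0-\vt|^2=\E\big[\,|b|^2+d^{-1}\tr\Sigma^{-1}\big].
\end{equation}

\emph{The lists.} At each checkpoint $t$, with the set $A$ current at that time, define for $\phi\in{\cal H}$
\[
\phi^A=(\phi-\beta_\phi\cdot x)\,\I_{A^c},\qquad\beta_\phi=\Sigma^{-1}\gamma(x\phi\I_{A^c})=-\Sigma^{-1}\gamma(x\phi\I_A).
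\]
Then $\gamma(x\phi^A)=0$ and $\nu(\phi^A)=\mu(\phi)$. Moreover, $\phi^A$ is an orthogonal projection of $\phi\I_{A^c}$, so $\|\phi^A\|_{L_2(\gamma)}\le\|\phi\|_{L_2(\gamma)}$.

Put $\tau=1-\eta-t$. To $\tau^{-1/2}(Y_{1-\eta}-Y_t)(\phi^A)$ we add independent centered Gaussian noise with covariance $d^{-1}\{\gamma(\phi\phi')-\gamma(\phi^A\phi'^A)\}$. Given the past, the result is exactly an observation as in Lemma~\ref{list}, with $\sqrt\tau\,\mu$ in place of $\mu$. We compute its list, and let ${\cal L}$ be the union of the lists over all checkpoints.

\emph{The correction.} For $w\in{\cal L}$ put
\[
Z_w=\sqrt{\pi/2}\;\eta^{-1}(Y_1-Y_{1-\eta})(\sign x_w).
\]
This is $w\cdot\vt$, plus a bias of size at most $r\sqrt{\pi/2}$, plus a centered normal error of variance $\pi/(2\eta d)$. The errors are independent of ${\cal L}$, and $\log|{\cal L}|=o(d)$. So their maximal absolute value $\omega$ over ${\cal L}$ satisfies $\E\,\omega^2\to0$.

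Take $w\in{\cal L}$ maximizing $|w\cdot\hat\vt_0-Z_w|$, and let $\hat\vt$ be the projection of $\hat\vt_0$ onto the slab $\{z:|w\cdot z-Z_w|\le2r\}$. If ${\cal L}$ is empty, let $\hat\vt=\hat\vt_0$. Only finitely many sets $A$ can occur, and each $A^c$ is bounded, so $\hat\vt$ is a finite rule.

The slab is within distance $\omega$ of $\vt$, so we always have
\begin{equation}\label{harmless}
|\hat\vt-\vt|^2\le|\hat\vt_0-\vt|^2+\omega^2 .
\end{equation}
If $\omega\le r/2$, the slab contains $\vt$, and then
\begin{equation}\label{gain}
|\hat\vt-\vt|^2\le|\hat\vt_0-\vt|^2-\Big(\max_{w\in{\cal L}}|w\cdot(b+N)|-4r\Big)_+^2 .
\end{equation}

By Lemma~\ref{filter}, $\Omega^c$ contributes $o(1)$ to \eqref{base}. On $\Omega$, let $u$ be a point of ${\cal N}_d$ nearest to $a/|a|$ (any fixed point if $a=0$), and let $\tau=1-\eta-t^*$. The threshold in the table of cases is $\sqrt\tau\,\|\mu_u\|_*=1+\eta$. Which case occurs is determined by the even part of $W$.

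\medskip\noindent{\bf Case (I)}: $\sqrt\tau\,\|\mu_u\|_*<1+\eta$. By Lemma~\ref{filter}(c) and (d), the profile of $\nu'$ along $u$ has $\|\cdot\|_*$ at most
\[
\kappa:=(1+\eta)\tau^{-1/2}+\sqrt2\,\|\chi\|_{L_2(\gamma)}\le1+\frac m{8r}+2m+C\eta+o(1).
\]
The image of $\nu'/\kappa$ under $x\mapsto x_u$ has mass at most $r-m$. It is thus admissible for $\rho_k(r-m)$, and
\[
a\cdot u\le\kappa\,\big(\rho(r-m)+\eta\big).
\]
By \eqref{margin} and Lemma~\ref{filter}(a), for small $r$,
\[
|b|\le\rho\Big(1-\frac m{4r}\Big)+C\eta+o(1).
\]
Since $m\le r$ and $\rho\ge2r$, we conclude that $|b|^2+m^2\le\rho^2+C\eta+o(1)$.

\medskip\noindent{\bf Case (II)}: $\sqrt\tau\,\|\mu_u\|_*\ge1+\eta$ and $|a|\le0.9\rho$. As $\rho/r\to\infty$ for $r\to0$, Lemma~\ref{filter}(a) gives $|b|^2+m^2\le\rho^2$ for small $r$ and large $d$.

\medskip\noindent{\bf Case (III)}: $\sqrt\tau\,\|\mu_u\|_*\ge1+\eta$ and $|a|>0.9\rho$. By Lemma~\ref{filter}(b), for small $r$,
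\[
|b|^2+m^2\le\rho^2+\alpha^2\rho^2/4 .
\]
The time $t^*$ need not be a stopping time. However, Lemma~\ref{list} applies at each checkpoint conditionally on the past, and the number of checkpoints does not depend on $d$. By a union bound, outside an event of probability $o(1)$, the list computed at $t^*$ contains some $w$ with $w\cdot u>\alpha$.

Given the even part of $W$, both $t^*$ and $A$ are fixed, and this list depends on the odd part only through functions orthogonal to $x\I_{A^c}$. So it is conditionally independent of $N$. As it has $e^{o(d)}$ elements, the maximum of $|w\cdot N|$ over it tends to $0$ in probability. By Lemma~\ref{filter}(a), for small $r$ and outside an event of probability $o(1)$,
\[
w\cdot(b+N)-4r\ \ge\ (\alpha-2r)\,0.9\rho-4r-o(1)\ \ge\ \alpha\rho/2 .
\]
Hence the correction gains at least $\alpha^2\rho^2/4$ in \eqref{gain}.

\medskip
Combining the three cases with \eqref{base}, \eqref{harmless}, \eqref{gain} and Lemma~\ref{filter}(a), we obtain
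\[
\E|\hat\vt-\vt|^2\le1+\E\big[(|b|^2+m^2)\,\I_\Omega\big]-\frac{\alpha^2\rho^2}4\,P\big(\text{case (III)}\big)+o(1)\le1+\rho^2+C\eta+o(1),
\]
uniformly in $\vt$ and $\nu$. None of the smallness conditions on $r$ involved $\eta$ or $k$. By Proposition~\ref{transfer}(a), $\limsup_d\overline R_d(r)\le1+\rho^2+C\eta$. Letting $\eta\to0$ and using part (a) completes the proof of Theorem~\ref{main}.\qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Achlioptas D, Coja-Oghlan A (2008) Algorithmic barriers from phase transitions. Proc.\ FOCS.
\item Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann.\ Statist.\ 46:1932--1960.
\item Chen WK (2013) The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. Electron.\ J.\ Probab.\ 18, no.\ 94.
\item Chen WK, Sen A (2017) Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm.\ Math.\ Phys.\ 350:129--173. arXiv:1512.08492.
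\item Crisanti A, Sommers HJ (1992) The spherical $p$-spin interaction spin glass model: the statics. Z.\ Phys.\ B 87:341--354.
\item Diakonikolas I, Kamath G, Kane DM, Li J, Moitra A, Stewart A (2016) Robust estimators in high dimensions without the computational intractability. Proc.\ FOCS.
\item Diakonikolas I, Kamath G, Kane DM, Li J, Moitra A, Stewart A (2018) Robustly learning a Gaussian: getting optimal error, efficiently. Proc.\ SODA. arXiv:1704.03866.
\item Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proc.\ FOCS.
\item Guo D, Shamai S, Verd\'u S (2005) Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans.\ Inform.\ Theory 51:1261--1282.
\item Gupta S, Hopkins SB, Price E (2024) Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. Proc.\ COLT. arXiv:2311.13010.
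\item He X, Simpson DG (1993) Lower bounds for contamination bias: globally minimax versus locally linear estimation. Ann.\ Statist.\ 21:314--337.
\item Huber PJ (1964) Robust estimation of a location parameter. Ann.\ Math.\ Statist.\ 35:73--101.
\item Jagannath A, Lopatto P, Miolane L (2020) Statistical thresholds for tensor PCA. Ann.\ Appl.\ Probab.\ 30:1910--1933.
\item Le Cam L (1986) Asymptotic Methods in Statistical Decision Theory. Springer.
\item Lesieur T, Miolane L, Lelarge M, Krzakala F, Zdeborov\'a L (2017) Statistical and computational phase transitions in spiked tensor estimation. Proc.\ ISIT.
\item Peng T, Neykov M (2026) Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.
\item Rieder H (1994) Robust Asymptotic Statistics. Springer.
\item Ruckdeschel P (2010a) Higher order asymptotics for the MSE of the sample median on shrinking neighborhoods. arXiv:1006.0045.
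\item Ruckdeschel P (2010b) Consequences of higher order asymptotics for the MSE of M-estimators on neighborhoods. arXiv:1006.0123.
\item Talagrand M (2006) Free energy of the spherical mean field model. Probab.\ Theory Related Fields 134:339--382.
\item van der Vaart AW (1991) An asymptotic representation theorem. Internat.\ Statist.\ Rev.\ 59:97--121.
\end{list}
\end{document}
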